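# A short proof of the error bound for distributed least squares in stochastic large regression models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gan, Xie, Liu and Zhang recently bounded the almost sure error of a distributed least squares algorithm with increasing dimension, for regression models with infinitely many parameters. This paper gives a short, self-contained proof of their theorem. The Cauchy–Schwarz inequality, applied at one agent at a time, replaces the network error equation and its block-matrix estimates. One nonnegative martingale replaces the two double-array martingale theorems and controls all times and all dimensions together. The argument also yields their general regret bound. It shows that neither the growth restriction on the dimension nor the regularity condition on the noise envelope is needed.

## I. Introduction

Regression models with infinitely many parameters arise when a system has unbounded memory or is expanded in an infinite family of features. A natural estimator fits the first $p_t$ parameters at time $t$ and lets $p_t$ grow. Under feedback the regressors are neither independent nor stationary, and the error must be controlled along almost every sample path in all the dimensions used.

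For one agent and a fixed dimension, Lai and Wei [2] bounded the least squares error through the extreme eigenvalues of the information matrix. Guo, Huang and Hannan [3] and Huang and Guo [4] treated growing dimensions by means of double-array martingales. Xie, Zhang and Guo [5] carried the fixed-dimensional theory over to diffusion networks. Gan, Xie, Liu and Zhang [1] joined these two lines of work. Their main result [1, Theorem 5.1] bounds the error of every agent over time-varying digraphs, with only conditional second moments and a growth envelope for the noise. Gan and Liu [6] have since studied a different, fully online estimator under a noise moment of order greater than two.

We know of no proof of the theorem of [1] other than the original. That proof stacks the agents into an error equation with Kronecker products and expands a Lyapunov function term by term. It then imports block-matrix and determinant inequalities from [5], and two double-array martingale theorems from [4]. The analysis in [6] starts from the same stacking and block-matrix inequalities.

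We keep the Lyapunov function and simplify its analysis as follows.

- **No network error equation.** The deterministic estimate (Lemma 4.1) follows by completing a square and applying Cauchy–Schwarz. It also disposes of the truncation error and the initial error.
- **No double-array theory.** Both noise terms are bounded at once (Lemma 4.3), without truncating the noise, introducing stopping times or dividing time into epochs. Beyond elementary linear algebra, the whole proof uses two textbook facts: $\log\det$ is concave, and a nonnegative martingale is almost surely bounded.
- **No loss of strength.** We recover Theorems 5.1, 5.2 and 5.4 of [1], with a smaller noise term and for every nondecreasing sequence of dimensions.

The ingredients have precedents. For one agent, Lemma 4.1 is the ridge regression identity found in Zhdanov and Vovk [7] and Zhdanov and Kalnishkan [8]. Lemma 4.2 is the determinant argument of [2], with concavity used as in [5]. Lemma 4.3 adapts the exponential inequality of Bercu and Touati [9] and uses the method of mixtures [10]. Pairing a pathwise regression inequality with a supermartingale is familiar for sub-Gaussian noise [11], [12]. The connectivity argument is standard [13].

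Sections II and III recall the model and the algorithm. Section IV states the assumptions and lemmas, Section V proves the main results, and Section VI concludes. The lemmas are proved in the appendices.

## II. Problem Formulation

### A. Matrix theory

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The latter dominates the operator norm used in [1]. For positive definite $H$, put $\|X\|_H^2=\operatorname{tr}(X^\top HX)$. Symmetric matrices are compared in the semidefinite order, and $\operatorname{col}$ denotes vertical stacking.

The symbols $O$ and $o$ refer to $t\to\infty$, with constants that may depend on the sample point. The sum $\sum_{k,i}$ runs over $0\le k<t$ and $1\le i\le n$.

### B. Graph theory

At time $k\ge0$, the $n$ agents communicate through a deterministic nonnegative matrix $\mathcal A_k=(a_{ij}^{(k)})$. Its digraph has the edge $(i,j)$ when $a_{ij}^{(k)}>0$. As in [1], each agent is its own neighbor, so $a_{ii}^{(k)}>0$. The entries of $\mathcal A_k\cdots\mathcal A_l$ are denoted by $a_{ij}^{(k,l)}$.

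### C. Observation model

Agent $i$ observes

$$
y_{k+1,i}=\Theta^\top\varphi_{k,i}+w_{k+1,i}\in\mathbb R^m,\qquad k\ge0. \tag{1}
$$

Here $\varphi_{k,i}\in\mathbb R^\infty$ is a random regressor and $w_{k+1,i}$ is noise. The rows $\Theta^{[q]}$ of the unknown matrix $\Theta\in\mathbb R^{\infty\times m}$ satisfy $\sum_q\|\Theta^{[q]}\|<\infty$, and the series in (1) is understood to converge.

## III. Distributed Estimation Algorithm

For a dimension $p\ge1$, let $x_{k,i}\in\mathbb R^p$ consist of the first $p$ entries of $\varphi_{k,i}$. We suppress $p$ in the notation. Fix $\beta>0$ and a sequence of positive integers $p_t$.

**Algorithm 1** ([1]). At time $t$, take $p=p_t$, $P_{0,i}=\beta I_p$ and initial matrices $\Theta_{0,i}\in\mathbb R^{p\times m}$, which may depend on $t$. For $k=0,\dots,t-1$, every agent performs two steps.

*Step 1.* With $b_{k,i}=(1+x_{k,i}^\top P_{k,i}x_{k,i})^{-1}$, set

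$$
\begin{aligned}
\bar\Theta_{k+1,i}&=\Theta_{k,i}+b_{k,i}P_{k,i}x_{k,i}\big(y_{k+1,i}^\top-x_{k,i}^\top\Theta_{k,i}\big),\\
\bar P_{k+1,i}&=P_{k,i}-b_{k,i}P_{k,i}x_{k,i}x_{k,i}^\top P_{k,i}.
\end{aligned}
$$

*Step 2.* Set

$$
P_{k+1,i}^{-1}=\sum_j a_{ij}^{(k)}\bar P_{k+1,j}^{-1},\qquad
\Theta_{k+1,i}=P_{k+1,i}\sum_j a_{ij}^{(k)}\bar P_{k+1,j}^{-1}\bar\Theta_{k+1,j}.
$$

*Output.* The estimate $\hat\Theta_i(t)$ is $\Theta_{t,i}$ followed by zero rows.

Put $H_{k,i}=P_{k,i}^{-1}$. Omitting indices, we have $(H+xx^\top)bPx=x$. Hence Step 1 gives $\bar P^{-1}=H+xx^\top$ and $\bar P^{-1}\bar\Theta=H\Theta+xy^\top$. The algorithm is therefore the case $X_{k,i}=\Theta_{k,i}$, $z_{k,i}=y_{k+1,i}$ of

$$
H_{k+1,i}=\sum_j a_{ij}^{(k)}\big(H_{k,j}+x_{k,j}x_{k,j}^\top\big), \tag{2}
$$

$$
H_{k+1,i}X_{k+1,i}=\sum_j a_{ij}^{(k)}\big(H_{k,j}X_{k,j}+x_{k,j}z_{k,j}^\top\big). \tag{3}
$$

We call $z$ the *input* of (3). The solution $X$ is linear in the pair formed by its initial value and its input.

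Let $\Theta(t)$ consist of the first $p_t$ rows of $\Theta$. For the run with $p=p_t$, the estimation error, truncation error and regret are

$$
\begin{gathered}
E_{k,i}=\Theta_{k,i}-\Theta(t),\qquad
\epsilon_{k,i}=\Theta^\top\varphi_{k,i}-\Theta(t)^\top x_{k,i},\\
R_{k,i}(t)=\|\Theta^\top\varphi_{k,i}-\Theta_{k,i}^\top x_{k,i}\|^2=\|\epsilon_{k,i}-E_{k,i}^\top x_{k,i}\|^2.
\end{gathered}
$$

Multiply (2) by $\Theta(t)$ and subtract it from the recursion for $\Theta_{k,i}$. This shows that $E$ solves (3) with input $w_{k+1,i}+\epsilon_{k,i}$.

The bounds are expressed through the following quantities, again with $p=p_t$:

$$
\begin{gathered}
r_t=1+\sum_{k,i}\|x_{k,i}\|^2,\qquad
s_t=\sum_{k,i}\|\epsilon_{k,i}\|^2,\qquad
\kappa_t=\frac1\beta\sum_i\|E_{0,i}\|^2,\\
\gamma_t=\Big(\sum_{q>p_t}\|\Theta^{[q]}\|\Big)^2,\qquad
\lambda_{\min}(t)=\lambda_{\min}\Big(\frac1\beta I_{p_t}+\sum_i\sum_{k=0}^{t-nL-2}x_{k,i}x_{k,i}^\top\Big).
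\end{gathered}
$$

The integer $L$ is specified in the next section.

## IV. Preliminary

### A. Assumptions

**Assumption 4.1.**

(i) Every $\mathcal A_k$ is doubly stochastic.

(ii) There are $\delta\in(0,1)$ and an integer $L\ge1$ with the following properties. For $k\ge1$, the positive entries of $\mathcal A_k$ are at least $\delta$. For $q\ge1$, the union of the digraphs over the block of times $\{qL,\dots,(q+1)L-1\}$ is strongly connected.

**Assumption 4.2.** The regressors $\varphi_{k,i}$ are adapted to a filtration $\{\mathscr F_k\}$. The vectors $W_k=\operatorname{col}(w_{k,1},\dots,w_{k,n})$ form a martingale difference sequence for this filtration, and

$$
\sigma^2:=\sup_{k\ge0}\mathbb E\big[\|W_{k+1}\|^2\mid\mathscr F_k\big]<\infty\quad\text{a.s.}
$$

**Remark 4.1.** These are the assumptions of [1] without the growth condition on the noise, which enters only in Theorem 5.2. The bound $\sigma^2$ may be random, and the noises of different agents may be dependent. We measure the size of the noise by

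$$
D_t=16+\max_{1\le k\le t}\|W_k\|^2,\qquad \Delta_t=D_t\log(p_t\log D_t).
$$

The constant $16$ ensures that $\log\log D_t\ge1$.

### B. Key lemmas

The first two lemmas hold on every sample path.

**Lemma 4.1.** Under Assumption 4.1(i), every solution of (3) satisfies

$$
\sum_i\|X_{t,i}\|_{H_{t,i}}^2+\sum_{k,i}b_{k,i}\|z_{k,i}-X_{k,i}^\top x_{k,i}\|^2
\le\frac1\beta\sum_i\|X_{0,i}\|^2+\sum_{k,i}\|z_{k,i}\|^2 .
$$

**Lemma 4.2.** Under Assumption 4.1(i), the run with $p=p_t$ satisfies

$$
\sum_{k,i}(1-b_{k,i})\le n(1+\beta)\,p_t\log r_t .
$$

The next lemma is the only probabilistic step.

**Lemma 4.3.** Let Assumption 4.2 hold. For each $p\ge1$, let $v_k=v_k(p)\in\mathbb R^{nm}$ and $c_k=c_k(p)\in[0,1]$ be $\mathscr F_k$-measurable. There is an a.s. finite random variable $K$ such that, a.s., for all $t,p\ge1$,

$$
\sum_{k<t}\Big(2v_k^\top W_{k+1}+c_k\|W_{k+1}\|^2-\tfrac12\|v_k\|^2-3\sigma^2c_k\Big)
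\le KD_t\log(p\log D_t). \tag{4}
$$

Together, these lemmas bound the Lyapunov function and the weighted regret.

**Lemma 4.4.** Under Assumptions 4.1(i) and 4.2, the runs with $p=p_t$ satisfy

$$
\sum_i\|E_{t,i}\|_{H_{t,i}}^2+\sum_{k,i}b_{k,i}R_{k,i}(t)
=O\big(p_t\log r_t+s_t+\kappa_t+\Delta_t\big)\quad\text{a.s.}
$$

Appendices I–IV contain the four proofs.

## V. Main Results

### A. Parameter convergence

**Theorem 5.1.** Under Assumptions 4.1 and 4.2, for any dimensions $p_t$, any initial matrices and every agent $i$,

$$
\|\hat\Theta_i(t)-\Theta\|^2
=O\left(\frac{p_t\log r_t+s_t+\kappa_t+\Delta_t}{\lambda_{\min}(t)}+\gamma_t\right)\quad\text{a.s.} \tag{5}
$$

*Proof.* Iterating (2) gives

$$
H_{t,i}=\frac1\beta I_{p_t}+\sum_{k<t}\sum_j a_{ij}^{(t-1,k)}x_{k,j}x_{k,j}^\top. \tag{6}
$$

Let $t\ge nL+2$. We claim that every entry of $B=\mathcal A_{t-1}\cdots\mathcal A_{t-nL}$ is positive. Apply the factors successively to a coordinate vector. Its support never shrinks, because the diagonal weights are positive. Suppose the support is a proper subset $S$ at the start of a block. By strong connectivity, $a_{uv}^{(k)}>0$ for some time $k$ in that block and some $u\notin S$, $v\in S$. Thus the support grows during the block. The $nL$ times in $B$ contain at least $n-1$ complete blocks, which proves the claim.

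Each entry of $B$ contains a nonzero product of $nL$ weights, so it is at least $\delta^{nL}$. Right multiplication by a doubly stochastic matrix preserves this lower bound. Hence $a_{ij}^{(t-1,k)}\ge\delta^{nL}$ for all $k\le t-nL-2$, and (6) yields $H_{t,i}\ge\delta^{nL}\lambda_{\min}(t)I_{p_t}$. Consequently,

$$
\|\hat\Theta_i(t)-\Theta\|^2
=\|E_{t,i}\|^2+\sum_{q>p_t}\|\Theta^{[q]}\|^2
\le\frac{\|E_{t,i}\|_{H_{t,i}}^2}{\delta^{nL}\lambda_{\min}(t)}+\gamma_t .
$$

Now apply Lemma 4.4. ∎

The main theorem of [1] and its variant for polynomially growing dimensions follow at once.

**Theorem 5.2** ([1, Theorems 5.1 and 5.2]). Let Assumptions 4.1 and 4.2 hold, with initial matrices bounded in $t$. Suppose that $\|w_{k,i}\|^2=o(d_i(k))$ a.s. for positive nondecreasing sequences $d_i$, and put $d(t)=(\sum_i d_i^2(t))^{1/2}$. If $p_t=O(\log^\alpha t)$ for some $\alpha>0$, then

$$
\|\hat\Theta_i(t)-\Theta\|^2
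=O\left(\frac{p_t\log r_t+s_t+o\big([d(t)\log\log t]^2\big)}{\lambda_{\min}(t)}+\gamma_t\right)\quad\text{a.s.} \tag{7}
$$

If $p_t=O(t^\alpha)$, the same bound holds with $\log t$ in place of $\log\log t$.

*Proof.* We have $\kappa_t=O(1)$. Since the $d_i$ are positive and nondecreasing, $D_t=O(d(t))$ and $d(t)\ge d(1)>0$. Using $\log\log D_t\le D_t$, we obtain

$$
\kappa_t+\Delta_t=O\big(d(t)\log p_t+d^2(t)\big). \tag{8}
$$

This is $o([d(t)\log\log t]^2)$ in the first case and $o([d(t)\log t]^2)$ in the second. Substitute in (5). ∎

**Remark 5.1.** The condition $\sup_k d_i(e^{k+1})/d_i(e^k)<\infty$ of [1] has not been used. Boundedness of the initial matrices is tacit in [1], whose proof absorbs $\kappa_t$ into an $O(1)$ term. Some such convention is necessary for (7), since a single agent with zero regressors never moves from its initial matrix. Bound (5) covers unrestricted initial matrices.

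The growth restriction on $p_t$ can also be removed.

**Corollary 5.1.** If $p_t$ is nondecreasing, then (5) holds with $D_t\log D_t$ in place of $\Delta_t$. In particular, under the other hypotheses of Theorem 5.2, bound (7) holds for every nondecreasing sequence $p_t$.

*Proof.* The inequality $D_t\log(p_t/D_t)\le p_t$ gives $\Delta_t\le p_t+2D_t\log D_t$. The sequence $r_t$ is nondecreasing. If it ever exceeds $1$, then $p_t=O(p_t\log r_t)$, and the first assertion follows.

Otherwise all the regressors used by the algorithm vanish. Then (3) only averages the initial errors, so $\|E_{t,i}\|^2\le\beta\kappa_t=\kappa_t/\lambda_{\min}(t)$, and the assertion holds again.

For the second assertion, note that $D_t\log D_t=O(d^2(t))$. ∎

### B. Regret analysis

The prediction bound needs neither connectivity nor excitation.

**Theorem 5.3.** Let Assumptions 4.1(i) and 4.2 hold. Suppose that the runs with $p=p_t$ satisfy $\max_{k<t,\,i}x_{k,i}^\top P_{k,i}x_{k,i}=O(p_t)$ a.s. Then

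$$
\sum_{k,i}R_{k,i}(t)=O\big(p_t[\,p_t\log r_t+s_t+\kappa_t+\Delta_t\,]\big)\quad\text{a.s.}
$$

*Proof.* The hypothesis gives $\max_{k<t,\,i}b_{k,i}^{-1}=O(p_t)$. Apply Lemma 4.4. ∎

Combining Theorem 5.3 with (8) gives both cases of [1, Theorem 5.4].

## VI. Concluding Remarks

We have derived the error and regret bounds of [1] from a pathwise least squares inequality, a determinant estimate and one nonnegative martingale. Uniformity in the dimension comes from giving dimension $p$ the weight $p^{-2}$ in that martingale, so no growth condition on $p_t$ is needed. We have not treated the online algorithm of [6], in which the dimension changes during a single run.

## Appendix I. Proof of Lemma 4.1

Put $V_{k,i}=\|X_{k,i}\|_{H_{k,i}}^2$. For every $\Gamma\in\mathbb R^{p\times m}$,

$$
\begin{aligned}
&V_{k+1,i}-\|\Gamma-X_{k+1,i}\|_{H_{k+1,i}}^2\\
&\quad=\sum_j a_{ij}^{(k)}\Big(V_{k,j}+\|z_{k,j}\|^2-\|\Gamma-X_{k,j}\|_{H_{k,j}}^2-\|z_{k,j}-\Gamma^\top x_{k,j}\|^2\Big).
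\end{aligned} \tag{9}
$$

Indeed, by (2) and (3), both sides equal $2\operatorname{tr}(\Gamma^\top H_{k+1,i}X_{k+1,i})-\|\Gamma\|_{H_{k+1,i}}^2$.

With the indices $k,j$ omitted, the triangle and Cauchy–Schwarz inequalities give

$$
\begin{aligned}
b\|z-X^\top x\|^2
&\le b\Big(\|z-\Gamma^\top x\|+(x^\top H^{-1}x)^{1/2}\|\Gamma-X\|_H\Big)^2\\
&\le\|z-\Gamma^\top x\|^2+\|\Gamma-X\|_H^2 .
\end{aligned}
$$

Taking $\Gamma=X_{k+1,i}$ in (9), we conclude that

$$
V_{k+1,i}\le\sum_j a_{ij}^{(k)}\Big(V_{k,j}+\|z_{k,j}\|^2-b_{k,j}\|z_{k,j}-X_{k,j}^\top x_{k,j}\|^2\Big).
$$

Sum over $i$, using $\sum_i a_{ij}^{(k)}=1$, and then over $k<t$. ∎

## Appendix II. Proof of Lemma 4.2

We have $\det(H+xx^\top)=b^{-1}\det H$ and $-\log b\ge1-b$. Since $\log\det$ is concave on positive definite matrices, (2) gives

$$
\log\det H_{k+1,i}\ge\sum_j a_{ij}^{(k)}\big(\log\det H_{k,j}+1-b_{k,j}\big).
$$

Summing over $i$ and $k<t$ yields

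$$
\sum_{k,i}(1-b_{k,i})\le\sum_i\log\det(\beta H_{t,i}).
$$

Formula (6) uses only Assumption 4.1(i), and its weights lie in $[0,1]$. Hence each of the $p_t$ eigenvalues of $\beta H_{t,i}$ is at most $1+\beta(r_t-1)\le r_t^{1+\beta}$. ∎

## Appendix III. Proof of Lemma 4.3

For $\xi\in\mathbb R$ and $0\le\eta\le1$,

$$
e^{\xi-\xi^2+\eta}\le\frac{1+2\eta}{1-\xi+\xi^2}\le1+\xi+\xi^2+3\eta. \tag{10}
$$

The first step uses $e^\eta\le1+2\eta$ and $e^{\xi^2-\xi}\ge1-\xi+\xi^2$. The second uses $1-\xi+\xi^2\ge3/4$ and $(1-\xi+\xi^2)(1+\xi+\xi^2)=1+\xi^2+\xi^4\ge1$.

For integers $p,\ell\ge1$, put $N=2^\ell$ and

$$
\xi_k=\frac{2v_k^\top W_{k+1}}N,\qquad
\eta_k=\frac{c_k\|W_{k+1}\|^2}N,\qquad
f_k=1+\xi_k+\xi_k^2+3\eta_k .
$$

Since $f_k\ge3/4$, its conditional expectation is well defined and positive. By Assumption 4.2,

$$
\mathbb E[f_k\mid\mathscr F_k]\le1+\frac{4\sigma^2\|v_k\|^2}{N^2}+\frac{3\sigma^2c_k}N<\infty\quad\text{a.s.} \tag{11}
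$$

No moment of $v_k$ is required, because one can compute on the $\mathscr F_k$-measurable events where $\|v_k\|$ is bounded. It follows that

$$
Z_t(p,\ell)=\prod_{k<t}\frac{f_k}{\mathbb E[f_k\mid\mathscr F_k]}
$$

is a nonnegative martingale of mean one. By monotone convergence, $\sum_{p,\ell}(p\ell)^{-2}Z_t(p,\ell)$ is a nonnegative martingale of finite mean. It converges a.s., so its supremum $K_0$ over $t$ is a.s. finite. Thus, outside a single null set, (11) holds for all indices and

$$
Z_t(p,\ell)\le K_0\,p^2\ell^2\qquad\text{for all }t,p,\ell. \tag{12}
$$

Fix a sample point outside this null set, and fix $t$ and $p$. Because (12) holds for every $\ell$, we may take the least $\ell$ with $N\ge8(D_t+\sigma^2)$. For $k<t$ we then have $\eta_k\le1$ and $\xi_k^2\le4D_t\|v_k\|^2/N^2$. By (10), (11) and $\log(1+u)\le u$,

$$
N\log Z_t(p,\ell)\ge\sum_{k<t}\Big(2v_k^\top W_{k+1}+c_k\|W_{k+1}\|^2-\frac{4(D_t+\sigma^2)}N\|v_k\|^2-3\sigma^2c_k\Big).
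$$

The fraction is at most $1/2$. By (12), the left side of (4) is therefore at most $N\log(K_0p^2\ell^2)$.

Finally, $N\le16(D_t+\sigma^2)\le(16+\sigma^2)D_t$ and $\ell=\log_2N$. Since $\log\log D_t\ge1$, this proves (4) with $K$ depending only on $K_0$ and $\sigma^2$. ∎

## Appendix IV. Proof of Lemma 4.4

By linearity, $E=X+Y$, where $X$ solves (3) with input $w_{k+1,i}$ and initial value zero, and $Y$ solves (3) with input $\epsilon_{k,i}$ and initial value $E_{0,i}$. Lemma 4.1 applied to $Y$ gives

$$
\sum_i\|Y_{t,i}\|_{H_{t,i}}^2+\sum_{k,i}b_{k,i}\|\epsilon_{k,i}-Y_{k,i}^\top x_{k,i}\|^2\le\kappa_t+s_t. \tag{13}
$$

In each dimension $p$, the process $X$ is defined for all $k\ge0$, is adapted, and does not depend on the horizon $t$. Put

$$
u_{k,i}=X_{k,i}^\top x_{k,i},\qquad
v_k=\operatorname{col}(b_{k,1}u_{k,1},\dots,b_{k,n}u_{k,n}),\qquad
c_k=\max_i(1-b_{k,i}),
$$

and let $V=\sum_i\|X_{t,i}\|_{H_{t,i}}^2$ and $G=\sum_{k,i}b_{k,i}\|u_{k,i}\|^2$. Apply Lemma 4.1 to $X$ and expand $\|w_{k+1,i}-u_{k,i}\|^2$ to get

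$$
V+G\le\sum_{k<t}\big(2v_k^\top W_{k+1}+c_k\|W_{k+1}\|^2\big).
$$

Since $b_{k,i}\le1$, we have $\sum_{k<t}\|v_k\|^2\le G$. Lemma 4.3 holds for all $t$ and $p$ simultaneously, so we may take $p=p_t$. Together with Lemma 4.2, it gives

$$
V+\tfrac12G\le3\sigma^2n(1+\beta)\,p_t\log r_t+K\Delta_t. \tag{14}
$$

Finally,

$$
\begin{aligned}
\|E_{t,i}\|_{H_{t,i}}^2&\le2\|X_{t,i}\|_{H_{t,i}}^2+2\|Y_{t,i}\|_{H_{t,i}}^2,\\
R_{k,i}(t)&\le2\|u_{k,i}\|^2+2\|\epsilon_{k,i}-Y_{k,i}^\top x_{k,i}\|^2 .
\end{aligned}
$$

The lemma now follows from (13) and (14). ∎
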